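# MONOTONICITY AND A SHORT PROOF OF THE TWO BUDGET ENVELOPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper on audit frontiers shows that the best worst case gain of a predictive update, under a trust budget and an audit budget, is comparable to a finite maximum of minima of monomials in the budgets. Its proof uses uniformization, normal crossings and a linear program on every face of every chart. We prove the same theorem, under the same hypothesis, without resolution of singularities, subanalytic preparation or linear programming. The proof uses only that the optimal gain is subanalytic and nondecreasing in each budget. A telescoping product shows that its exponent along power schedules has finitely many affine pieces, and monotonicity turns this into a comparison with uniform constants. Three monomials suffice in each minimum, and the zero audit criterion can be read from the last affine piece.

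## 1 INTRODUCTION

Suppose that two small budgets $b$ and $\beta$ buy the amount $b^2+\beta$. Doubling $\beta$ changes almost nothing when $\beta\ll b^2$, and almost doubles the amount when $\beta\gg b^2$. It multiplies the amount by exactly $\ell\in(1,2)$ on the curve $\beta=\frac{\ell-1}{2-\ell}\,b^2$. There are infinitely many such curves, but all have order two. Along $\beta=b^\alpha$ the amount has exponent $\min\{2,\alpha\}$, whose only corner is also at two. Does the effect of doubling one budget always locate the corners?

We show that it does, and use this to reprove the main theorem of *Audit frontiers and finite budget rank decisions under partial observations* (Anonymous, n.d., Theorem 3.1), called the source paper below. That theorem concerns the largest log score gain $G(b,\beta)$ that an update can guarantee under two divergence constraints. It compares $G$ with a max–min of rational monomials, with constants independent of the ratio of the budgets. The source paper resolves the singularities of the set of updates. We work with the function $G$ alone, which has two variables however large that set is. The paper makes two contributions.

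- **A short proof of the envelope** (Section 3, Appendix B). Every positive, globally subanalytic function of two variables that is nondecreasing in each has such an envelope (Theorem 3.2). The proof uses four basic facts about subanalytic sets, and the only asymptotic one concerns functions of one variable.
- **An explicit form of the envelope** (Section 3, Appendix C). Each affine piece of the exponent contributes a minimum of at most three monomials, given by (5). The source paper's two corollaries, including its zero audit criterion, follow in a few lines.

Table 1: Routes to the envelope. Appendix A gives references.

| Route | Input beyond basic subanalytic geometry | Remaining work |
|---|---|---|
| Source paper | Uniformization, normal crossings, linear programming duality | Cover by boxes, split into faces, optimize on each face |
| Preparation | Subanalytic preparation theorem | Remove the centers and assemble the cells |
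| Logarithmic limit sets | Polyhedrality theorem | Pass from exponents to uniform constants |
| This paper | None | Four steps in Appendix B |

Several ingredients are standard (Appendix A). A definable family has finitely many orders (Miller, 1994), comparability can be tested on arcs (as in Birbrair et al., 2014), and piecewise affine functions have max–min forms (Ovchinnikov, 2002). We prove the cases we need. What we add is the telescoping argument that locates the corners, and the observation that monotonicity then gives the whole theorem.

## 2 THE TWO BUDGET PROBLEM AND FOUR TAME FACTS

We keep the source paper's notation. Let $p_0>0$ be a law on a finite set $\Omega$, let $K$ be a channel to a finite observation space, and let $r$ be an observed law whose fiber $\mathcal C_r=\{p\in\Delta(\Omega):Kp=r\}$ is nonempty. Write $\pi_r$ for the minimizer of $\mathrm{KL}(\cdot\,\|p_0)$ on $\mathcal C_r$.

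**Gain and costs.** A score $h\in\mathsf S=\{h\in\mathbb R^\Omega:\mathbb E_{p_0}h=0\}$ defines the law $q_h=p_0e^{h-\psi(h)}$, where $\psi(h)=\log\mathbb E_{p_0}e^h$. Its worst world gain, trust cost and audit cost are

$$\Gamma(h)=\min_{p\in\mathcal C_r}\mathbb E_ph-\psi(h),\qquad D(h)=\mathrm{KL}(q_h\|p_0),\qquad B(h)=\mathrm{KL}(q_h\|\pi_{Kq_h}).\tag{1}$$

All three vanish at $h=0$. Moreover $B\ge0$, and $D(h)>0$ for $h\ne0$.

**Assumption 2.1** (The source paper's hypothesis)**.** The set $\mathcal M\subset\mathsf S$ of available scores is compact and subanalytic, contains $0$, and lies in an open set where $D$ and $B$ are analytic.

For $b,\beta\ge0$ put

$$G(b,\beta)=\max\{\Gamma(h):h\in\mathcal M,\ D(h)\le b,\ B(h)\le\beta\},\qquad G_0(b)=G(b,0).\tag{2}$$

The feasible set is compact and contains $0$, so the maximum exists and $G\ge0$.

**Tame facts.** A subset of $\mathbb R^n$ is *definable* (globally subanalytic) if its image under the coordinatewise map $x\mapsto x/\sqrt{1+x^2}$ is subanalytic in $\mathbb R^n$. A map is definable if its graph is. We use the following classical facts (Gabrielov, 1968; van den Dries, 1986; van den Dries & Miller, 1996; van den Dries, 1998, Chapters 3 and 6).

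- **(T1) Closure.** Semialgebraic sets and compact subanalytic sets are definable. So is the restriction to a compact subanalytic set of a function analytic near it. Definability is preserved by finite unions, complements, products and projections, and hence by first order formulas.
- **(T2) Finiteness.** A definable subset of $\mathbb R$ is a finite union of points and intervals. For the fibers $S_z\subset\mathbb R$ of a definable set $S\subset\mathbb R^m\times\mathbb R$, the number of points and intervals needed is bounded independently of $z$.
- **(T3) Leading term.** A definable function $\varphi:(0,\varepsilon)\to(0,\infty)$ satisfies $\varphi(t)\sim at^\omega$ as $t\downarrow0$, for some $a>0$ and $\omega\in\mathbb Q$. We write $\omega=\operatorname{ord}_t\varphi$.
- **(T4) Curve selection.** If $0$ is in the closure of a definable set $X\subset\mathbb R^n$, there is a definable map $z:(0,\varepsilon)\to X$ with $z(t)\to0$ as $t\downarrow0$.

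For positive functions of one small parameter, $\varphi\asymp\chi$ means that $\varphi/\chi$ eventually stays between two positive constants.

## 3 THE ENVELOPE FROM MONOTONICITY

The first statement is Theorem 3.1 of the source paper, with an added bound on the size of the sets $V_i$.

**Theorem 3.1** (The two budget envelope)**.** *Let Assumption 2.1 hold. If $\Gamma\le0$ on a neighborhood of $0$ in $\mathcal M$, then $G(b,\beta)=0$ for all small $b$ and all $\beta\ge0$. Otherwise there are nonempty sets $V_1,\dots,V_N\subset\mathbb Q_{\ge0}^2$, each with at most three elements, and constants $c,C,\varepsilon>0$ such that the function*

$$H(b,\beta)=\max_{1\le i\le N}\ \min_{(u,v)\in V_i}b^u\beta^v\tag{3}$$

*satisfies $cH(b,\beta)\le G(b,\beta)\le CH(b,\beta)$ for all $(b,\beta)\in(0,\varepsilon)^2$.*

As in the source paper, the second alternative is the *positive case*. In that case $G$ is positive at positive budgets. It is definable by (T1), and it is nondecreasing because larger budgets admit more updates. Appendix C.1 checks these points, which reduce Theorem 3.1 to the following statement.

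**Theorem 3.2** (Monotone functions have envelopes)**.** *Let $f:(0,\infty)^2\to(0,\infty)$ be definable and nondecreasing in each variable. Then $cH\le f\le CH$ on $(0,\varepsilon)^2$ for some $c,C,\varepsilon>0$ and some $H$ of the form (3), with $V_i\subset\mathbb Q^2_{\ge0}$ and $1\le|V_i|\le3$.*

Appendix B gives the proof. It studies the exponent $\gamma(\alpha)=\operatorname{ord}_tf(t,t^\alpha)$ at rational $\alpha>0$. The curves on which the doubling ratio $f(t,2y)/f(t,y)$ crosses a level have only finitely many orders, even as the level varies. A chord slope of $\gamma$ is a limit of averages of the base two logarithm of this ratio, so the slope can change only at one of those orders. This gives breakpoints $0=\alpha_0<\alpha_1<\dots<\alpha_N=\infty$ with

$$\gamma(\alpha)=u_i+v_i\alpha\qquad(\alpha_{i-1}\le\alpha\le\alpha_i).\tag{4}$$

With the convention $u_N/\infty=0$, the envelope is given by

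$$V_i=\big\{(u_i,v_i),\ \ (u_i+v_i\alpha_{i-1},\,0),\ \ (0,\,v_i+u_i/\alpha_i)\big\}.\tag{5}$$

By construction $f$ and $H$ have equal orders on the curves $(t,t^\alpha)$. Monotonicity extends this to every definable curve tending to the origin, and curve selection then gives uniform constants.

We also recover Corollaries 3.2 and 3.3 of the source paper. In both statements, $\gamma$ is the function (4) for $f=G$, extended by that formula to real $\alpha>0$.

**Corollary 3.3** (Power schedules)**.** *In the positive case, $G(b,\lambda b^\alpha)\asymp b^{\gamma(\alpha)}$ for all fixed real $\alpha,\lambda>0$, and $\gamma(\alpha)=\min_i\max_{(u,v)\in V_i}(u+\alpha v)$. This function is continuous, nondecreasing and at least $1/2$. Its finitely many affine pieces have rational coefficients and breakpoints.*

**Corollary 3.4** (The last slope decides the zero audit value)**.** *In the positive case, the last piece of (4) gives the following alternative.*

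- *(i) If $v_N=0$, then $G_0(b)\sim A_0b^{u_N}$ as $b\downarrow0$, for some $A_0>0$.*
- *(ii) If $v_N>0$, then $G_0(b)=0$ for all small $b$.*

Thus $\gamma$ is eventually constant if and only if a zero audit permits positive gain at small trust budgets. Appendix C.2 proves both corollaries.

## 4 SCOPE AND OUTLOOK

Facts (T1)–(T4) do not give an envelope without monotonicity. The positive semialgebraic function $|x-y|+x^2$ has order two along $(t,t)$ and order one along $(t,2t)$, whereas any $H$ of the form (3) has the same order on both curves.

Like the original proof, ours computes neither the constants nor the radius $\varepsilon$. The source paper's charts also serve its description of $\gamma$ by analytic arcs of updates (its Theorem D.1), which we do not reprove. Its rank, hardness and sampling results are separate from the envelope. The last step of our proof works for any number of budgets, but the telescoping step treats a single exponent $\alpha$, and we claim the envelope only for two budgets.

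## AI USE STATEMENT

A language model developed the proofs and wrote this paper. The proofs have not been refereed or formally verified.

## REFERENCES

Daniele Alessandrini. Logarithmic limit sets of real semi-algebraic sets. *Advances in Geometry*, 13(1):155–190, 2013.

Anonymous. Audit frontiers and finite budget rank decisions under partial observations. Manuscript under double-blind review, n.d.

Lorenzo Baldi and Máté L. Telek. A note on o-minimal tropicalizations. arXiv:2606.14523, 2026.

Edward Bierstone and Pierre D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.

Lev Birbrair, Alexandre Fernandes, Andrei Gabrielov, and Vincent Grandjean. Lipschitz contact equivalence of function germs in $\mathbb R^2$. arXiv:1406.2559, 2014.

Tijs Buggenhout, Mathias Stout, and Lisa Vandebrouck. Approximating parametric suprema for constructible and power-constructible functions. arXiv:2602.23126, 2026.

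Jan Denef and Lou van den Dries. $p$-adic and real subanalytic sets. *Annals of Mathematics*, 128(1):79–138, 1988.

Andrei Gabrielov. Projections of semianalytic sets. *Funktsional. Anal. i Prilozhen.*, 2(4):18–30, 1968.

Jean-Marie Lion and Jean-Philippe Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Annales de l'Institut Fourier*, 47(3):859–884, 1997.

Chris Miller. Expansions of the real field with power functions. *Annals of Pure and Applied Logic*, 68(1):79–94, 1994.

Sergei Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie*, 43(1):297–302, 2002.

Adam Parusiński. Lipschitz stratification of subanalytic sets. *Annales Scientifiques de l'École Normale Supérieure*, 27(6):661–696, 1994.

Guillaume Valette. On subanalytic geometry. arXiv:2507.23622, 2025.

Lou van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society*, 15(2):189–193, 1986.

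Lou van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Lou van den Dries and Chris Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.

Lou van den Dries and Patrick Speissegger. O-minimal preparation theorems. In *Model Theory and Applications*, Quaderni di Matematica 11, pp. 87–116. Aracne, 2002.

## A RELATED WORK

**The original proof.** The problem, the envelope theorem and its two corollaries are due to the source paper. Its Appendix C uniformizes the joint graph of the costs and the positive gain, then makes these functions monomial up to units (Bierstone & Milman, 1988, Theorem 0.1 and Corollary 4.9). It covers the fiber over the reference by boxes and splits each box into faces. On each face a dual linear program gives the upper bound, and a contracted primal optimizer gives the lower bound. We use none of these steps and none of that paper's lemmas.

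**Preparation.** The preparation theorem writes a definable function, cell by cell, as $a(x)|y-\theta(x)|^v$ times a unit (Parusiński, 1994; Lion & Rolin, 1997; van den Dries & Speissegger, 2002). Buggenhout et al. (2026) use rectilinear preparation to compare parametric suprema uniformly with finite maxima of functions, which need not be monomials. The work closest to Theorem 3.2 is Birbrair et al. (2014). They apply preparation to continuous definable germs in the plane and obtain finitely many zones, in each of which the order along an arc is affine in an order of contact. A proof along these lines imports both the finiteness of the slopes and the uniformity in two variables from the preparation theorem. Appendix B proves these two points directly for monotone functions.

**Logarithmic limit sets.** Alessandrini (2013, Theorem 3.11) shows that logarithmic limit sets of definable sets are polyhedral. Baldi & Telek (2026) describe such tropicalizations through valued fields. Polyhedrality applied to the graph of $f$ is another way to approach (4). The first two steps of Appendix B replace that theorem here.

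**Borrowed devices.** Finiteness of the orders in a definable family is known in every polynomially bounded o-minimal structure (Miller, 1994; van den Dries & Miller, 1996). For rational orders it follows from the standard countability argument that we reproduce. Bounding a quotient by testing it on arcs is also standard, and appears in the proof of Theorem 4.9 of Birbrair et al. (2014). Formula (5) is an explicit variant of the max–min representation of piecewise affine functions (Ovchinnikov, 2002).

**The four facts.** Our deepest input is Gabrielov's complement theorem, which is part of (T1). Applying preparation or polyhedrality to $G$ also requires knowing that $G$ is definable, and the source paper uses complements and curve selection for its zero audit criterion. Some expositions derive (T1)–(T4) from subanalytic preparation (Valette, 2025). The facts are older than that theorem, and they have proofs based on classical Weierstrass division that need no resolution of singularities (Gabrielov, 1968; Denef & van den Dries, 1988).

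## B PROOF OF THE MONOTONE ENVELOPE

*Proof of Theorem 3.2.* For rational $\alpha>0$, (T3) defines a rational number $\gamma(\alpha)$ with $f(t,t^\alpha)\asymp t^{\gamma(\alpha)}$. All arguments of $\gamma$ in this appendix are positive rationals. If $\alpha<\alpha'$ and $t<1$, then $f(t,t^{\alpha'})\le f(t,t^\alpha)\le f(t^{\alpha/\alpha'},t^\alpha)$. Comparing orders gives

$$\frac{\alpha}{\alpha'}\,\gamma(\alpha')\le\gamma(\alpha)\le\gamma(\alpha').\tag{6}$$

Hence $\gamma$ is nondecreasing, $\gamma(\alpha)/\alpha$ is nonincreasing, and $\gamma$ is continuous on the positive rationals.

**Step 1: crossing curves have finitely many orders.** For real $\ell,t>0$ let

$$S_{\ell,t}=\{y>0:f(t,2y)\le\ell f(t,y)\}.$$

By (T1) and (T2), there is an integer $J$ such that each $S_{\ell,t}$ has at most $J$ boundary points in $(0,\infty)$. For $1\le j\le J$ let $\theta_j(\ell,t)$ be the $j$th smallest of them, or $1$ if there are fewer than $j$. Each $\theta_j$ is positive and definable. By (T3) it has a rational order $\omega_j(\ell)=\operatorname{ord}_t\theta_j(\ell,t)$, and

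$$2^{\omega_j(\ell)}=\lim_{t\downarrow0}\frac{\theta_j(\ell,2t)}{\theta_j(\ell,t)}.$$

The right side is a definable function of $\ell$, since limits are expressed by first order formulas. Its range is countable, so by (T2) it is finite. Therefore $A=\{\omega_j(\ell):1\le j\le J,\ \ell>0\}$ is a finite set of rationals.

**Step 2: the exponent is affine between those orders.** Let $a_1<a_2<a_3$ be positive rationals with $[a_1,a_3]\cap A=\varnothing$. For $i=1,2$ let $\sigma_i=(\gamma(a_{i+1})-\gamma(a_i))/(a_{i+1}-a_i)$. We claim that $\sigma_1=\sigma_2$.

Put $t=2^{-k}$, where $k\to\infty$ through integers for which $ka_1,ka_2,ka_3$ are integers. Telescoping gives

$$\prod_{ka_i<n\le ka_{i+1}}\frac{f(t,2\cdot2^{-n})}{f(t,2^{-n})}=\frac{f(t,t^{a_i})}{f(t,t^{a_{i+1}})}\asymp2^{\,\sigma_ik(a_{i+1}-a_i)}.\tag{7}$$

The product has $k(a_{i+1}-a_i)$ factors, so their geometric mean tends to $2^{\sigma_i}$.

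Suppose that $\sigma_1\ne\sigma_2$, and fix $\ell$ strictly between $2^{\sigma_1}$ and $2^{\sigma_2}$. For large $k$, one of the two products has a factor below $\ell$ and the other has a factor above $\ell$. The interval $[t^{a_3},t^{a_1}]$ then meets both $S_{\ell,t}$ and its complement, so it contains a boundary point of $S_{\ell,t}$. Some fixed $j$ therefore satisfies $t^{a_3}\le\theta_j(\ell,t)\le t^{a_1}$ for infinitely many $k$. This forces $a_1\le\omega_j(\ell)\le a_3$, contrary to $[a_1,a_3]\cap A=\varnothing$. The claim follows.

List the positive elements of $A$ as $\alpha_1<\dots<\alpha_{N-1}$, and put $\alpha_0=0$ and $\alpha_N=\infty$. By the claim, $\gamma(\alpha)=u_i+v_i\alpha$ on $(\alpha_{i-1},\alpha_i)$. Continuity extends this to the endpoints that lie in $(0,\infty)$, which proves (4). The coefficients are rational because $\gamma$ takes rational values at rational points. We have $v_i\ge0$ because $\gamma$ is nondecreasing, and $u_i\ge0$ because $\gamma(\alpha)/\alpha=v_i+u_i/\alpha$ is nonincreasing.

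**Step 3: three monomials for each piece.** Define $V_i\subset\mathbb Q^2_{\ge0}$ by (5) and $H$ by (3). Then $H$ is positive, definable and nondecreasing in each variable. Put

$$g_i(\alpha)=\max_{(u,v)\in V_i}(u+\alpha v)=\max\{u_i+v_i\alpha,\ \ u_i+v_i\alpha_{i-1},\ \ u_i\alpha/\alpha_i+v_i\alpha\}.$$

By (4) and (6) there are three cases.

- If $\alpha_{i-1}\le\alpha\le\alpha_i$, the first entry is the largest, and $g_i(\alpha)=\gamma(\alpha)$.
- If $\alpha<\alpha_{i-1}$, the second entry is $\gamma(\alpha_{i-1})\ge\gamma(\alpha)$.
- If $\alpha>\alpha_i$, the third entry is $\alpha\gamma(\alpha_i)/\alpha_i\ge\gamma(\alpha)$.

Consequently

$$\min_ig_i(\alpha)=\gamma(\alpha),\qquad H(t,t^\alpha)=t^{\gamma(\alpha)}\quad(0<t<1).\tag{8}$$

**Step 4: equal exponents give uniform constants.** Let $\rho=\min\{f/H,H/f\}$. We must show that $\rho$ has a positive lower bound on some square $(0,\varepsilon)^2$. If it has none, the origin of $\mathbb R^3$ lies in the closure of the graph of $\rho$. By (T4) there are then positive definable functions $x(t),y(t)\to0$ with $\rho(x(t),y(t))\to0$.

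By (T3), $x(t)\asymp t^\mu$ and $y(t)\asymp t^\nu$ for rational $\mu,\nu$, which are positive because both functions tend to zero. Put $s=t^\mu$ and $\alpha=\nu/\mu$. For a large constant $\kappa$ and all small $t$, we have $s/\kappa\le x(t)\le\kappa s$ and $(s/\kappa)^\alpha\le y(t)\le(\kappa s)^\alpha$. Monotonicity gives

$$f\big(s/\kappa,(s/\kappa)^\alpha\big)\le f\big(x(t),y(t)\big)\le f\big(\kappa s,(\kappa s)^\alpha\big).$$

Both outer terms are $\asymp s^{\gamma(\alpha)}$, so $f(x(t),y(t))\asymp s^{\gamma(\alpha)}$. The same inequalities hold for $H$, so (8) gives $H(x(t),y(t))\asymp s^{\gamma(\alpha)}$. Thus $\rho(x(t),y(t))\asymp1$, a contradiction. □

## C THE OPTIMAL GAIN AND ITS VALUE AT ZERO AUDIT

### C.1 The envelope for the gain

*Proof of Theorem 3.1.* Suppose that $\Gamma\le0$ on $\mathcal M\cap U$ for an open set $U\ni0$. On the compact set $\mathcal M\setminus U$, the continuous positive function $D$ is bounded below by some $b_0>0$. For $b<b_0$ every feasible score lies in $U$, so $G(b,\beta)=0$.

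Otherwise there are $h_n\in\mathcal M$ with $h_n\to0$ and $\Gamma(h_n)>0$. Since $D(h_n)\to0$ and $B(h_n)\to0$, we get $G(b,\beta)>0$ for all $b,\beta>0$. By (2), $G$ is nondecreasing in each variable.

By (T1), the set $\mathcal M$ and the restrictions of $D$, $B$ and $\psi$ to it are definable. The map $h\mapsto\min_{p\in\mathcal C_r}\mathbb E_ph$ is semialgebraic, so $\Gamma$ is definable on $\mathcal M$. The equation $g=G(b,\beta)$ says that some feasible score has gain $g$ and none has a larger gain. This is a first order formula, so $G$ is definable. Theorem 3.2 with $f=G$ completes the proof. □

### C.2 Power schedules and the last piece

Extend $\gamma$ to real $\alpha>0$ by (4). By continuity, (8) then holds for all real $\alpha>0$.

*Proof of Corollary 3.3.* Replacing $\beta$ by $\lambda\beta$ multiplies each monomial in $H$ by a constant. Hence $G(b,\lambda b^\alpha)\asymp H(b,b^\alpha)=b^{\gamma(\alpha)}$. Appendix B gives all the stated properties of $\gamma$ except the lower bound. For that bound, put $p_{\min}=\min_ip_0(i)$. The inequality $\log x\le x-1$ and Pinsker's inequality give

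$$\Gamma(h)\le\max_{i\in\Omega}\log\frac{q_h(i)}{p_0(i)}\le\frac{\|q_h-p_0\|_1}{p_{\min}}\le\frac{\sqrt{2D(h)}}{p_{\min}}.$$

So $G(b,\beta)\le\sqrt{2b}/p_{\min}$, and $\gamma\ge1/2$. □

*Proof of Corollary 3.4.* Fix $0<b<\min\{\varepsilon,1\}$. We first check that $G(b,\beta)\to G_0(b)$ as $\beta\downarrow0$. By monotonicity the limit exists and is at least $G_0(b)$. Maximizers at audit budgets $\beta_n\downarrow0$ have a subsequence converging to a score with $D\le b$ and $B=0$. Continuity of $\Gamma$ then gives the reverse inequality.

For small $\beta$ we have $\beta=b^\alpha$ with $\alpha>\alpha_{N-1}$, so (4) and (8) give $H(b,\beta)=b^{u_N}\beta^{v_N}$. Therefore

$$c\,b^{u_N}\beta^{v_N}\le G(b,\beta)\le C\,b^{u_N}\beta^{v_N},$$

with $c$ and $C$ independent of $b$. Let $\beta\downarrow0$. If $v_N>0$, we obtain $G_0(b)=0$. If $v_N=0$, we obtain $cb^{u_N}\le G_0(b)\le Cb^{u_N}$. Since $G_0$ is definable, (T3) then gives $G_0(b)\sim A_0b^{u_N}$ with $A_0>0$. □
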